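\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\setlist{leftmargin=2.2em}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Open Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dt}{\mathrm{det}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\spn}{\operatorname{span}}
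\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title[Randomized optimization and Bernstein widths]{The optimal lower bound by Bernstein widths\\ for the randomized computation of suprema}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider randomized algorithms that approximate the supremum of a function from a convex and symmetric class $F$
with $n$ adaptively chosen function values or linear measurements. We prove that, for $n\ge50$ and every $d\ge4n$,
their worst-case expected error is at least $c\min\{d/n^2,n^{-1/2}\}\,b_{d-1}(F)$, where $b_{d-1}(F)$ is the
Bernstein width in the uniform norm and $c>0$ is an absolute constant. For all such $n$ and $d$ we construct a class
for which this is attained up to a constant. Krieg proved the case $d=4n$ and conjectured that the factor $n^{-1/2}$
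is valid for $d$ proportional to $n$. The conjecture is thus false, and the factor $n^{-1/2}$ is valid exactly when
$d$ is at least of order $n^{3/2}$. In terms of norms, the estimation of any norm on $\R^d$ up to an error $\eps$ on
its unit ball takes at least of order $\min\{d,\sqrt{d/\eps},\eps^{-2}\}$ adaptive linear measurements, and for a
suitable norm this many are enough. For the problem of finding a maximizer and $d\ge4(n+1)$ we obtain the factor
$\min\{d/n^2,1\}$, which is optimal up to a factor of order $\log^2n$.
\end{abstract}

\maketitle

\section{Introduction and results}

Let $B(D)$ denote the space of bounded real functions on a nonempty set $D$, equipped with the uniform norm. Throughout this
paper, a \emph{class} is a nonempty, convex and symmetric subset $F$ of such a space. The task is to approximate
\[
 S(f)\,:=\,\sup_{x\in D}f(x)
\]
for an unknown $f\in F$ by a randomized algorithm that evaluates $f$ at $n$ adaptively chosen points. The error of the
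algorithm is the supremum over $F$ of its expected absolute error, and $e_n^{\ran}(S,F)$ is the infimum of this
quantity over all algorithms. In the related problem $\OPT$ the algorithm returns a point $\hat x\in D$ and is charged
$S(f)-f(\hat x)$, which leads to the numbers $e_n^{\ran}(\OPT,F)$. Details are given in Section~\ref{sec:prelim}; see
\cite{No88} for background.

Both problems should be hard if $F$ contains a large ball of high dimension. This is measured by the \emph{Bernstein
widths}. For $d\in\N$, the width $b_{d-1}(F)\in[0,\infty]$ is the supremum of all $\lambda\ge0$ for which there is a
$d$-dimensional subspace $V\subset B(D)$ with $\{f\in V\colon\norm f_\infty\le\lambda\}\subset F$, where
$\sup\emptyset:=0$. It is nonincreasing in $d$. Krieg~\cite[Theorem~1.3]{Kr26} showed that every class satisfies
\begin{equation}\label{eq:krieg}
 e_n^{\ran}(S,F)\;\ge\;\frac1{700\,n}\;b_{4n-1}(F)\qquad\text{for }n\ge50,
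\end{equation}
even if the algorithm may use arbitrary linear measurements. This is one half of his proof that randomization gains
at most a factor of order $n^2$ over deterministic algorithms with $8n-1$ function values. He conjectured \cite[Conjecture~1.4 and Open Problem~7.1]{Kr26} that there are absolute constants with
\begin{equation}\label{eq:conj}
 e_n^{\ran}(S,F)\;\ge\;\frac c{\sqrt n}\;b_{Cn}(F),
\end{equation}
so that no ball of dimension larger than $Cn$ would allow for an error below the Monte Carlo rate. We answer the
following question.
\begin{quote}
\emph{What is the best lower bound for $n$ measurements that follows from the presence of a $d$-dimensional ball in
$F$?}
\end{quote}
Our main result is that the bound \eqref{eq:krieg} improves linearly with the dimension of the ball, until the Monte
Carlo rate is reached.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every class $F$ and all integers $n\ge50$ and $d\ge4n$,
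\[
 e_n^{\ran}(S,F)\;\ge\;c\,\min\Bigl\{\frac d{n^2},\,\frac1{\sqrt n}\Bigr\}\;b_{d-1}(F).
\]
This remains true for algorithms that use $n$ arbitrary linear measurements.
\end{theorem}

There is no pair $(n,d)$ for which this can be improved by more than a constant factor.

\begin{theorem}\label{thm:example}
There is an absolute constant $C$ such that for all $n,d\in\N$ there is a class $F$ with
\[
 b_{d-1}(F)=1\qquad\text{and}\qquad e_n^{\ran}(S,F)\;\le\;C\,\min\Bigl\{\frac d{n^2},\,\frac1{\sqrt n}\Bigr\}.
\]
The class depends on $n$ and $d$ and is the unit ball of a $d$-dimensional subspace of some $B(D)$.
\end{theorem}

For $d$ proportional to $n$, Theorem~\ref{thm:example} shows that \eqref{eq:krieg} is optimal up to the constant and
that \eqref{eq:conj} fails. The weaker forms of \eqref{eq:conj} that are proposed in \cite{Kr26}, with logarithmic
losses or with an index $n^{1+o(1)}$, fail as well. The two theorems together identify the index for which the
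conjectured inequality becomes true.

\begin{corollary}\label{cor:threshold}
Let $d_n\ge4n$, $n\ge50$, be integers. There is $c>0$ such that
\[
 e_n^{\ran}(S,F)\;\ge\;\frac c{\sqrt n}\;b_{d_n-1}(F)\qquad\text{for all classes $F$ and all }n\ge50
\]
if and only if $\inf_nd_n\,n^{-3/2}>0$.
\end{corollary}

Both theorems are proved in the equivalent setting where a norm on $\R^d$ is estimated from linear measurements.
There they determine how cheap the cheapest norm is.

\begin{corollary}\label{cor:norms}
There are absolute constants $c,C>0$ with the following property. Let $d\in\N$, $0<\eps<1$ and
$n_*:=\min\{d,\sqrt{d/\eps},\eps^{-2}\}$. If $\norm\cdot$ is any norm on $\R^d$ and $A$ is a randomized algorithm with
$n\ge1$ adaptive linear measurements such that
\[
 \P\bigl(\bigl|A(x)-\norm x\bigr|\le\eps\bigr)\ge\tfrac23\qquad\text{whenever }\norm x\le1,
\]
then $n\ge c\,n_*$. There is a norm, depending on $d$ and $\eps$, for which such an algorithm exists with $n\le C\,n_*$.
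\end{corollary}

An algorithm that finds a maximizer also finds the supremum, with one more function value. Our last result shows that for $\OPT$
the linear growth in $d$ does not stop at $d=n^{3/2}$. It continues until the error is of the order of the width itself.

\begin{theorem}\label{thm:opt}
There are absolute constants $c,C>0$ such that the following holds.
\begin{enumerate}
\item[(a)] For every class $F$ and all integers $n\ge50$ and $d\ge4(n+1)$,
\[
 e_n^{\ran}(\OPT,F)\;\ge\;c\,\min\Bigl\{\frac d{n^2},\,1\Bigr\}\;b_{d-1}(F).
\]
This remains true for algorithms that use $n$ arbitrary linear measurements.
\item[(b)] For every $d\in\N$ there is a class $F$ with $b_{d-1}(F)=1$ such that, for all $n\in\N$,
\[
 e_n^{\ran}(\OPT,F)\;\le\;C\,\min\Bigl\{\frac{d\,\log^2(n+1)}{n^2},\,1\Bigr\}.
\]
\end{enumerate}
\end{theorem}

We indicate where the factor $d/n^2$ in Theorem~\ref{thm:lower} comes from. The input is a Gaussian vector that is
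conditioned to lie in a ball $K$ of the given norm. For a parameter $p\le d/2$ we choose the covariance of the Gaussian by an extremal
problem. It has the effect that the input typically has a relative distance of order at most $1/p$ from the boundary of
$K$, while the density of the $n$ observed values exceeds the Gaussian density by at most the factor $e^{6pn/d}$,
whatever the algorithm does. Because of the second property, a dilation of the input by $1+u$ goes unnoticed as long as
$u^2n\,(1+pn/d)$ is small. Because of the first one, a dilation with $u$ of order $1/p$ moves most inputs out of $K$.
These requirements are compatible if $p$ is a large multiple of $\max\{n^2/d,\sqrt n\}$.

The same factor appears for symmetric $k\times k$ matrices, where $d$ is of order $k^2$. With $n=qk$ measurements
one can form $q$ matrix-vector products. By a theorem of Kuczy\'nski and Wo\'zniakowski~\cite{KW92}, the Lanczos
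method with a random start then has an error of order $\log^2(k)/q^2$. Part~(b) of Theorem~\ref{thm:opt} is a direct
consequence of their theorem, and this already contradicts \eqref{eq:conj}. To remove the logarithm in
Theorem~\ref{thm:example}, we replace the spectral norm by a smoothed version of it.

\subsection*{Remarks}
(1) \emph{Earlier lower bounds.} The only earlier bound that we know for all classes is \eqref{eq:krieg}. We use it
when $d/n$ is bounded by a constant. From its proof we take the reduction to norms, the idea of
varying the scale of the input, and the use of the monotonicity of parallel sections. For linear problems, lower bounds
by Bernstein widths were derived from Gaussian measures by Heinrich~\cite{He92} and Kunsch~\cite{Ku16,Ku17}. For
$\OPT$ it was known that the factor in front of $b_{Cn-1}(F)$ is at most of order $n^{-1/2}$, see
\cite[Proposition~6.3]{Kr26}.

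(2) \emph{Particular norms.} Lower bounds of order $\eps^{-2}$ are familiar from the space complexity of frequency
moments \cite{Wo04}. For the largest eigenvalue and its eigenvector there are lower bounds on the number of matrix-vector products
\cite{SER18,BHSW}, and for related matrix problems there are lower bounds on the number of rounds of general linear measurements
\cite{KaWo23}. These results use the structure of the particular problem. General norms are treated in \cite{AKR}, for
sketches with a constant approximation factor. Dvoretzky's theorem does not help with Corollary~\ref{cor:norms},
since it guarantees almost Euclidean subspaces only of logarithmic dimension.

(3) \emph{Rates.} Suppose that $b_{d-1}(F)\ge d^{-s}$ for all $d$, where $0\le s<1$. Then \eqref{eq:krieg} gives a lower
bound of order $n^{-1-s}$. With $d=\lceil n^{3/2}\rceil$ and $d=n^2$ we obtain the larger bounds $c\,n^{-(1+3s)/2}$ for
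$S$ and $c\,n^{-2s}$ for $\OPT$, for all $n\ge50$.

(4) \emph{Deterministic algorithms.} The purpose of \eqref{eq:conj} was to reduce the upper bound $n^2$ for the gain of
randomization to $n^{3/2}$. The deterministic error with $2d$ function values is at most of order $d\,b_{d-1}(F)$, and
the factor $d$ is needed, see \cite[Section~3]{Kr26}. Together with Theorem~\ref{thm:lower} this yields the factor
$\max\{n^2,d\sqrt n\}$. By Theorem~\ref{thm:example}, no choice of $d$ lowers the exponent $2$ if both errors are
compared separately with $b_{d-1}(F)$. We do not study the maximal gain itself in this paper.

\subsection*{Organization} Section~\ref{sec:prelim} fixes the model and lists the results that we quote.
Section~\ref{sec:sections} contains an inequality for the Gaussian measure of sections, from which
Theorem~\ref{thm:lower} is derived in Section~\ref{sec:lower}. Section~\ref{sec:example} gives the construction for
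Theorem~\ref{thm:example}, and Section~\ref{sec:opt} proves Theorem~\ref{thm:opt}. We close with open problems in
Section~\ref{sec:open}.

\section{Preliminaries}\label{sec:prelim}

The letters $c$ and $C$ stand for positive absolute constants whose values may change between occurrences, and $\abs x$ is the Euclidean norm. We write
$\gamma$ for the standard Gaussian measure on $\R^d$. If $W$ is a subspace, then $\gamma_W$ is the standard Gaussian
measure on $W$ and $P_W$ is the orthogonal projection onto $W$. The density of the centered Gaussian measure on $\R^n$ with
covariance $\sigma^2I$ is denoted by $\phi_\sigma$.

\subsection{Algorithms}
We use the model of \cite[Sections~2 and~6]{Kr26}. A deterministic algorithm observes $y_i=L_i(f)$ for $i=1,\dots,n$,
where the linear functional $L_i$ on $\spn F$ is a function of $y_1,\dots,y_{i-1}$. It returns $\varphi(y)$, which is a
number for the problem $S$ and a point of $D$ for the problem $\OPT$. These rules are defined for all $y\in\R^n$, so the algorithm
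can be run on every $f\in\spn F$. In the definition of $e_n^{\ran}(S,F)$ and $e_n^{\ran}(\OPT,F)$ all $L_i$ are point
evaluations. Our lower bounds are proved without this restriction.

A randomized algorithm is a family of deterministic ones that is indexed by a random parameter $\omega$. For every
finite-dimensional $V\subset\spn F$, the restrictions $L_i|_V$ and the output are required to be jointly measurable in
$(\omega,y)$. For $\OPT$, the condition on the output refers to the functional $f\mapsto f(\varphi(y))$ on $V$. By Fubini's
theorem, a lower bound for the average error of all measurable deterministic algorithms, with respect to a fixed measure of mass
at most one on the admissible inputs in $V$, is then a lower bound for the worst-case error of randomized algorithms
\cite{Ba59}. The same applies to the probability of failure.

\subsection{Classes and norms}
An \emph{algorithm for a norm} $\norm\cdot$ on $\R^d$ is defined in the same way, with inputs $x\in\R^d$, arbitrary
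linear measurements and a real output $A(x)$. Its error is $\sup_{\norm x\le1}\E\,\bigl|A(x)-\norm x\bigr|$. We call
it \emph{one-sided} if $A(x)\le\norm x$ for all $x\in\R^d$ and all $\omega$. The minimal errors do not change under an
invertible linear change of coordinates. Part~(a) of the next lemma is the argument of \cite[Lemma~2.5]{Kr26}.

\begin{lemma}\label{lem:reduction}
Let $F$ be a class and $0<\lambda<b_{d-1}(F)$. There is a norm on $\R^d$ with the following properties.
\begin{enumerate}
\item[(a)] A randomized algorithm for $S$ on $F$ with $n$ linear measurements and error $e$ yields an algorithm for
the norm with $2n$ measurements and error at most $2e/\lambda$.
\item[(b)] A randomized algorithm for $\OPT$ on $F$ with $n$ linear measurements and error $e$ yields a one-sided
algorithm for the norm with $2n+2$ measurements and error at most $2e/\lambda$.
\end{enumerate}
\end{lemma}

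\begin{proof}
Choose a $d$-dimensional subspace $V$ whose ball of radius $\lambda$ lies in $F$, identify $V$ with $\R^d$, and put
$\norm f:=\lambda^{-1}\norm f_\infty=\lambda^{-1}\max\{S(f),S(-f)\}$. If $A$ is the given algorithm, we return
\[
 \lambda^{-1}\max\{A(f),A(-f)\}\quad\text{in (a)},\qquad
 \lambda^{-1}\max\bigl\{f(A(f)),\,-f(A(-f))\bigr\}\quad\text{in (b)}.
\]
In both cases the error is at most $\lambda^{-1}$ times the sum of the errors of $A$ for $f$ and for $-f$, and both
functions are in $F$ if $\norm f\le1$. The second output is at most $\norm f$ for every $f\in V$.
\end{proof}

In the other direction, let a norm on $\R^d$ be given, let $D$ be the unit ball of the dual norm, and let $F$ consist of the functions
$\ip\cdot x$ on $D$ with $\norm x\le1$. Then $F$ is the unit ball of a $d$-dimensional subspace of $B(D)$, we have
$S(\ip\cdot x)=\norm x$, and every linear measurement of $x$ is a known multiple of a function value. Hence
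$b_{d-1}(F)=1$, and $e_n^{\ran}(S,F)$ equals the minimal error for the norm with $n$ measurements, see
\cite[Lemma~2.6]{Kr26}. We call $F$ the \emph{class of the norm}.

\subsection{The distribution of the observed values}
Fix a measurable deterministic algorithm with $n<d$ linear measurements on $\R^d$. After orthonormalization we may
assume that the $n$ measurement vectors belonging to any $y\in\R^n$ are orthonormal. The inputs that lead to $y$ then
form an affine subspace $a_y+W_y$, where $W_y$ has codimension $n$, $a_y\perp W_y$ and $\abs{a_y}=\abs y$. Moreover,
\begin{equation}\label{eq:fubini}
 \int_{\R^d}f(x)\,dx=\int_{\R^n}\int_{W_y}f(a_y+w)\,dw\,dy
\end{equation}
for measurable $f\ge0$. This follows by integrating over one measurement at a time, see \cite[Lemma~4.1]{Kr26}.
For a probability density $H$ with respect to $\gamma$ and a subspace $W$ we put
\[
 H_W(a):=\int_WH(a+w)\,d\gamma_W(w),\qquad a\in W^\perp .
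\]

\begin{lemma}\label{lem:density}
Let $\xi$ have the density $H$ with respect to $\gamma$, and let $\sigma>0$. For the input $\sigma\xi$, the vector of
observed values has the Lebesgue density $y\mapsto\phi_\sigma(y)\,H_{W_y}(a_y/\sigma)$. In particular, it is standard
Gaussian if the input is standard Gaussian.
\end{lemma}

\begin{proof}
Since $\abs{a_y+w}^2=\abs y^2+\abs w^2$, the Lebesgue density of $\sigma\xi$ at $a_y+w$ is
\[
 \phi_\sigma(y)\;(2\pi\sigma^2)^{-(d-n)/2}\,e^{-\abs w^2/(2\sigma^2)}\;H\Bigl(\frac{a_y}\sigma+\frac w\sigma\Bigr).
\]
Now apply \eqref{eq:fubini} and substitute $w=\sigma w'$ in the inner integral.
\end{proof}

\subsection{Log-concave and Gaussian measures}\label{sec:tools}
By Pr\'ekopa's theorem~\cite{Pr73}, marginals of log-concave functions are log-concave. Thus, if $H$ is even and
log-concave, then so is $H_W$, and
\begin{equation}\label{eq:monotone}
 H_W(a)\le H_W(a/\sigma)\le H_W(0)\qquad\text{for }\sigma\ge1.
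\end{equation}
We say that a random vector $\zeta$ has \emph{spectral gap at least} $\varkappa$ if
$\varkappa\Var f(\zeta)\le\E\abs{\nabla f(\zeta)}^2$ for all smooth $f$. By the inequality of Brascamp and
Lieb~\cite{BL76}, a standard Gaussian vector that is conditioned on a convex body has spectral gap at least one. The
same then holds for its orthogonal projections. For $\zeta$ with Lebesgue density $f$ let $\Ent(\zeta):=-\int f\log f$.

\begin{theorem}[{Ball and Nguyen \cite[Theorem~1]{BN12}}]\label{thm:BN}
Let $\zeta$ be a random vector in $\R^n$ with a log-concave density, mean zero, covariance $I$ and spectral gap at least
$\varkappa>0$. Let $\zeta'$ be an independent copy of $\zeta$, and let $g$ be standard Gaussian in $\R^n$. Then
\[
 \Ent\Bigl(\frac{\zeta+\zeta'}{\sqrt2}\Bigr)-\Ent(\zeta)\;\ge\;\frac{\varkappa}{4(1+\varkappa)}\,\bigl(\Ent(g)-\Ent(\zeta)\bigr).
\]
\end{theorem}

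Finally, for every norm on $\R^d$, a standard Gaussian vector $g$ and $p\ge2$,
\begin{equation}\label{eq:moments}
 \E\norm g^{2p}\le3^p\,\bigl(\E\norm g^p\bigr)^2 .
\end{equation}
Indeed, by Nelson's theorem~\cite{Ne73}, the Ornstein--Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction
from $L_p(\gamma)$ to $L_{2p}(\gamma)$. By Jensen's inequality it maps $\norm\cdot$ to a function that is at least
$\norm\cdot/\sqrt3$.

\section{The Gaussian measure of sections}\label{sec:sections}

If the input is a Gaussian vector conditioned on a symmetric convex body $K$, then $H=\mathbf 1_K/\gamma(K)$ and
$H_W(0)=\gamma_W(K\cap W)/\gamma(K)$. In view of Lemma~\ref{lem:density} and \eqref{eq:monotone}, we look for a linear
image of the body for which this ratio is small for all subspaces $W$ of codimension $n$ at once.

\begin{proposition}\label{prop:sections}
Let $0<\tau\le\frac12$. Every symmetric convex body in $\R^d$ has an image $K$ under an invertible linear map with
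\begin{equation}\label{eq:extremal}
 \gamma(TK)\le\abs{\det T}^\tau\,\gamma(K)\qquad\text{for all invertible }T\in\R^{d\times d}.
\end{equation}
For this body and every subspace $W$ of codimension $n$, where $1\le n<d$, we have
\begin{equation}\label{eq:sections}
 \gamma_W(K\cap W)\le e^{6\tau n}\,\gamma(K).
\end{equation}
\end{proposition}

For $\abs{\det T}=1$, condition \eqref{eq:extremal} says that $K$ is in the position of maximal Gaussian measure that
was introduced by Bobkov~\cite{Bo11}; see \cite[Section~6]{Kl17} and \cite{PP26} for related uses of Gaussian positions. The parameter
$\tau$ fixes the size of $K$. The isotropy in the next lemma is Bobkov's observation. The proof of \eqref{eq:sections} is
modelled on the way in which Ball and Nguyen bound the isotropic constant by the entropy jump \cite[Theorem~6]{BN12}.
Their bound would give a factor $C^n$ in \eqref{eq:sections}. We need an exponent that is proportional to $\tau$, and
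we get it by working relative to the Gaussian measure and by using \eqref{eq:extremal} in each step.

\begin{lemma}\label{lem:position}
Let $0<\tau<1$. Every symmetric convex body has an invertible linear image $K$ with \eqref{eq:extremal}. A random vector $\xi$ with
density $\mathbf 1_K/\gamma(K)$ with respect to $\gamma$ has mean zero and covariance $(1-\tau)I$.
\end{lemma}

\begin{proof}
Let the given body $K_0$ be contained in the centered Euclidean ball of radius $R$. If $T$ has the singular values
$s_1,\dots,s_d>0$, then $TK_0$ lies in a box with half side lengths $Rs_i$, and so
\[
 \gamma(TK_0)\,\abs{\det T}^{-\tau}\le\prod_{i\le d}\min\bigl\{s_i^{-\tau},\,R\,s_i^{1-\tau}\bigr\}.
\]
Every factor is bounded and tends to zero for $s_i\to0$ and for $s_i\to\infty$. The left-hand side is positive and
continuous in $T$, so it attains its maximum at some $T_0$. The body $K:=T_0K_0$ satisfies \eqref{eq:extremal}.

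The mean of $\xi$ vanishes by symmetry. Let $Q$ be a symmetric matrix and $T_t:=I+tQ$. For small $\abs t$ we have
$\gamma(T_tK)=(2\pi)^{-d/2}\det T_t\int_Ke^{-\abs{T_tx}^2/2}\,dx$. By \eqref{eq:extremal}, the function
$t\mapsto\log\gamma(T_tK)-\tau\log\det T_t$ is maximal at $t=0$. Its derivative there is
$(1-\tau)\tr Q-\E\ip{Q\xi}\xi$, which therefore vanishes for all $Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sections}]
Let $K$ and $\xi$ be as in Lemma~\ref{lem:position}, and put $H:=\mathbf 1_K/\gamma(K)$, $E:=W^\perp$ and $h:=H_W$. The
function $h$ is even, log-concave and bounded, it has compact support, and it is the density of $\zeta:=P_E\xi$ with
respect to $\gamma_E$. We have to show that $\log h(0)\le6\tau n$. For $T=tP_E+P_W$, inequality \eqref{eq:extremal} reads
\begin{equation}\label{eq:dilate}
 \int_Eh(a/t)\,d\gamma_E(a)\le t^{\tau n}\qquad\text{for all }t>0.
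\end{equation}
If a random vector $\eta$ in $E$ has a bounded density $h_\eta$ with respect to $\gamma_E$, we write
$\KL(\eta):=\E\log h_\eta(\eta)$ for its relative entropy, which is finite.

\smallskip
\emph{Step 1: $\log h(0)\le\KL(\zeta)+\tau n$.} For $t>1$, log-concavity gives $h(a/t)\ge h(a)^{1/t}h(0)^{1-1/t}$. By
\eqref{eq:dilate} and Jensen's inequality,
\[
 t^{\tau n}\ge\E\Bigl(\frac{h(0)}{h(\zeta)}\Bigr)^{1-1/t}\ge\exp\Bigl(\bigl(1-\tfrac1t\bigr)\bigl(\log h(0)-\KL(\zeta)\bigr)\Bigr).
\]
We take logarithms, divide by $1-1/t$ and let $t\downarrow1$.

\smallskip
\emph{Step 2: the entropy jump is small.} Let $\zeta'$ be an independent copy of $\zeta$ and
$\eta:=(\zeta+\zeta')/\sqrt2$. This vector has a bounded density $h_\eta$ with compact support. We use
\eqref{eq:dilate} with $t=\sqrt2$, then Jensen's inequality, and then the concavity of $\log h$:
\begin{equation}\label{eq:jump}
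 \frac{\log2}2\,\tau n\;\ge\;\log\E\,\frac{h(\eta/\sqrt2)}{h_\eta(\eta)}
 \;\ge\;\E\log h\Bigl(\frac{\zeta+\zeta'}2\Bigr)-\KL(\eta)\;\ge\;\KL(\zeta)-\KL(\eta).
\end{equation}

\smallskip
\emph{Step 3: $\KL(\zeta)\le5\tau n$.} Let $g_\tau$ be a centered Gaussian vector in $E$ with covariance $(1-\tau)I$.
By Lemma~\ref{lem:position}, the vectors $\zeta$ and $\eta$ have this covariance as well. Hence the sum $\KL+\Ent$ has the
same value $\frac n2\log(2\pi)+\frac n2(1-\tau)$ for all three vectors. The vector $\zeta/\sqrt{1-\tau}$ is log-concave
with mean zero and covariance $I$, and its spectral gap is at least $1-\tau\ge\frac12$, see Section~\ref{sec:tools}. Differences of
entropies do not change under a common dilation, so Theorem~\ref{thm:BN} with $\varkappa=\frac12$ gives
\[
 \KL(\zeta)-\KL(\eta)\ge\tfrac1{12}\bigl(\KL(\zeta)-\KL(g_\tau)\bigr).
\]
Since $\tau\le\frac12$, we have $\KL(g_\tau)=\frac n2\bigl(-\tau-\log(1-\tau)\bigr)\le\frac n2\tau^2\le\frac14\tau n$.
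With \eqref{eq:jump} we arrive at $\KL(\zeta)\le(6\log2+\frac14)\,\tau n\le5\tau n$. Together with Step~1 this proves
\eqref{eq:sections}.
\end{proof}

\section{The lower bound for the supremum}\label{sec:lower}

We first prove the lower bound for an arbitrary norm. No attempt is made to optimize the constants.

\begin{proposition}\label{prop:norm}
Let $n,d\in\N$ with $d\ge2\cdot10^6\,n$, and put $p:=10^6\max\{n^2/d,\sqrt n\}$. For every norm on $\R^d$ and every
randomized algorithm $A$ with $n$ linear measurements there is $x\in\R^d$ with $\norm x\le1$ and
\[
 \P\Bigl(\bigl|A(x)-\norm x\bigr|\ge\frac3{4p}\Bigr)\ge\frac25 .
\]
\end{proposition}

\begin{proof}
The assumption on $d$ gives $\tau:=p/d\le\frac12$. By Proposition~\ref{prop:sections} we can choose the coordinates
such that $K:=\{x\colon\norm x\le\frac12\}$ satisfies \eqref{eq:extremal} and \eqref{eq:sections}. Let $\xi$ have the
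density $H=\mathbf 1_K/\gamma(K)$ with respect to $\gamma$, and put
\[
 u:=\frac6p,\qquad\sigma:=e^u\le2 .
\]
The input is $\xi$ or $\sigma\xi$, each with probability $\frac12$. It lies in the unit ball, and its distribution does
not depend on the algorithm. So it suffices to show that every measurable deterministic algorithm has an error of at
least $u/8=3/(4p)$ with probability at least $0.43$. Fix such an algorithm with output $\varphi(y)$. Let $P_1$ and
$P_\sigma$ be the distributions of $y$ for the inputs $\xi$ and $\sigma\xi$.

\smallskip
\emph{Step 1: the norms of the two inputs are separated.} We always have $\norm\xi\le\frac12$. On the other hand,
$\frac12+\frac u4\le\frac12e^{u/2}$, and \eqref{eq:extremal} with $T=e^{-u/2}I$ gives
\begin{equation}\label{eq:separated}
 \P\Bigl(\norm{\sigma\xi}\le\frac12+\frac u4\Bigr)\le\frac{\gamma(e^{-u/2}K)}{\gamma(K)}\le e^{-pu/2}=e^{-3}\le0.05 .
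\end{equation}

\smallskip
\emph{Step 2: the observed vector is not too short.} Let $r:=2\sqrt{n(6\tau n+3)}$ and
$Y:=\{y\in\R^n\colon\abs y^2\ge n-r\}$. For $s>0$ we have
\[
 \int e^{s(n-\abs y^2)}\phi_1(y)\,dy=e^{sn}(1+2s)^{-n/2}\le e^{ns^2}.
\]
Markov's inequality with $s=r/(2n)$ shows that the complement of $Y$ has standard Gaussian measure at most
$e^{-r^2/(4n)}=e^{-6\tau n-3}$. By Lemma~\ref{lem:density}, \eqref{eq:monotone} and \eqref{eq:sections}, the density of
$P_1$ is at most $e^{6\tau n}\phi_1$. Hence $P_1(Y)\ge1-e^{-3}\ge0.95$.

\smallskip
\emph{Step 3: the dilation is not detected.} For $y\in Y$ we obtain from $1-e^{-2u}\ge2u-2u^2$ that
\[
 \log\frac{\phi_\sigma(y)}{\phi_1(y)}=-nu+\frac{\abs y^2}2\,(1-e^{-2u})\ge-nu+(n-r)(u-u^2)\ge-ru-nu^2 .
\]
The choice of $p$ gives $n^2/(pd)\le10^{-6}$ and $n/p^2\le10^{-12}$, and therefore
\[
 ru+nu^2=12\Bigl(\frac{6n^2}{pd}+\frac{3n}{p^2}\Bigr)^{1/2}+\frac{36\,n}{p^2}\le0.03 .
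\]
By Lemma~\ref{lem:density} and \eqref{eq:monotone}, the densities of $P_\sigma$ and $P_1$ thus satisfy
\[
 \phi_\sigma(y)\,H_{W_y}(a_y/\sigma)\;\ge\;0.97\;\phi_1(y)\,H_{W_y}(a_y)\qquad\text{for }y\in Y.
\]
Note that the same subspace $W_y$ occurs on both sides, because it is determined by $y$. With Step~2 we get, for every
Borel set $B\subset\R^n$,
\begin{equation}\label{eq:close}
 P_\sigma(B)\ge0.97\,P_1(B\cap Y)\ge P_1(B)-0.08 .
\end{equation}

\smallskip
\emph{Conclusion.} Let $B:=\{y\colon\varphi(y)\le\frac12+\frac u8\}$. For the input $\xi$, the error is at least $u/8$
with probability at least $1-P_1(B)$. For the input $\sigma\xi$ this happens with probability at least
$P_\sigma(B)-0.05\ge P_1(B)-0.13$, by \eqref{eq:separated} and \eqref{eq:close}. The mean of the two probabilities is
at least $0.435$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $4n\le d<4\cdot10^6\,n$, then $d/n^2\le4\cdot10^6/n$ and $b_{d-1}(F)\le b_{4n-1}(F)$, so the claim follows from
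\eqref{eq:krieg}. Now let $d\ge4\cdot10^6\,n$ and $0<\lambda<b_{d-1}(F)$, and let $e$ be the error of a randomized
algorithm for $S$ on $F$ with $n$ linear measurements. Lemma~\ref{lem:reduction}(a) and Proposition~\ref{prop:norm},
applied with $2n$ measurements, give
\[
 \frac{2e}\lambda\ge\frac25\cdot\frac3{4p},\qquad\text{where}\quad
 p=10^6\max\Bigl\{\frac{4n^2}d,\sqrt{2n}\Bigr\}\le4\cdot10^6\max\Bigl\{\frac{n^2}d,\sqrt n\Bigr\}.
\]
It remains to let $\lambda$ tend to $b_{d-1}(F)$.
\end{proof}

\section{A class with an error of order \texorpdfstring{$d/n^2$}{d/n\textasciicircum2}}\label{sec:example}

In this section we prove Theorem~\ref{thm:example}. The main part is the following construction.

\begin{proposition}\label{prop:example}
For all $k,q\in\N$ there is a norm $N$ on the space of real symmetric $k\times k$ matrices and a randomized algorithm
$\widehat N$ with $20\,qk$ linear measurements such that
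\[
 \E\,\bigl|\widehat N(X)-N(X)\bigr|\le\frac C{q^2}\,N(X)\qquad\text{for all }X.
\]
\end{proposition}

The norm is an Orlicz norm of the eigenvalues, in the form due to Amemiya, for a polynomial Orlicz function of degree less than
$8q$. It may be viewed as a polynomial substitute for the regularized largest eigenvalue that is used in
\cite{ALO15}. The trace of a polynomial in $X$ can be estimated from a few random vectors, as proposed by
Girard~\cite{Gi89} and Hutchinson~\cite{Hu89}. The polynomial is chosen such that five vectors are enough, regardless of
$k$.

\subsection{The norm}

\begin{lemma}\label{lem:poly}
For every $q\in\N$ there is a polynomial $\psi(z)=\sum_{j=2}^{4q}\alpha_jz^j$ such that
\begin{enumerate}
\item[(i)] $\psi$ is strictly increasing on $[0,\infty)$ and $\psi(1)=1$,
\item[(ii)] $\int_1^\infty\psi(t^{-2})^{1/2}\,dt\le C\,q^{-2}$,
\item[(iii)] $\psi(z/t^2)-\psi(z)\ge c_1\,q^2\,(1-t)\,\psi(z)^2$ for $0\le z\le1$ and $0<t\le1$,
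\end{enumerate}
where $C$ and $c_1$ are positive absolute constants.
\end{lemma}

\begin{proof}
Let $T_q$ be the Chebyshev polynomial of degree $q$ and $z_0:=1+q^{-2}$. Since $T_q$ is convex on $[1,\infty)$ with
$T_q(1)=1$ and $T_q'(1)=q^2$, we have $T_q(z_0)\ge2$. Put
\[
 m(z):=q^2(z_0-z)=1+q^2(1-z),\qquad R(z):=\frac{1-T_q(z)/T_q(z_0)}{m(z)} .
\]
Then $R$ is a polynomial of degree $q-1$. We have $\abs{T_q}\le1$ on $[0,1]$. On $[1,\infty)$ the polynomial $R$ is
nondecreasing, because it is a positive multiple of a difference quotient of a convex function. Hence
\begin{equation}\label{eq:R}
 \frac1{2m(z)}\le R(z)\le\frac3{2m(z)}\quad\text{for }0\le z\le1,\qquad R(z)\ge\frac12\quad\text{for }z\ge1.
\end{equation}
We define $\psi(z):=\beta\int_0^zs\,R(s)^4\,ds$, where $\beta>0$ is determined by $\psi(1)=1$. This polynomial has the
required form and satisfies (i). We have $\int_0^zm(s)^{-4}\,ds\le\frac13q^{-2}m(z)^{-3}$ for $0\le z\le1$. On the
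interval $[1-\frac12q^{-2},1]$ we have $s\ge\frac12$ and $m(s)\le\frac32$. By \eqref{eq:R}, these two facts imply
$c\,q^2\le\beta\le C\,q^2$. Next,
\begin{equation}\label{eq:psi}
 \psi(z)\le C\,z^2\,m(z)^{-3}\qquad\text{for }0\le z\le1.
\end{equation}
For $z\ge\frac12$ this follows from the bound for the integral of $m^{-4}$. For $z\le\frac12$ it follows from
$\psi(z)\le C\,q^2z^2m(z)^{-4}$, which holds as $m$ is decreasing, and from $q^2\le2m(z)$.

For (ii) we substitute $t=1/x$ and use \eqref{eq:psi} and $m(x^2)\ge m(x)$:
\[
 \int_0^1\psi(x^2)^{1/2}\,\frac{dx}{x^2}\le C\int_0^1m(x)^{-3/2}\,dx\le\frac{2C}{q^2}.
\]
For (iii) let $0<z\le1$ and $s\ge z$. By \eqref{eq:R} we have $R(s)\ge1/(2m(z))$. Since $m(z)\ge1$, the bound
\eqref{eq:psi} gives $\psi(z)^2\le C\,z^2m(z)^{-4}$, and so
\[
 s\,\psi'(s)=\beta\,s^2R(s)^4\ge c\,q^2z^2m(z)^{-4}\ge c_1\,q^2\,\psi(z)^2 .
\]
We divide by $s$, integrate from $z$ to $z/t^2$ and use $\log(t^{-2})\ge1-t$. The case $z=0$ is trivial.
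\end{proof}

With the coefficients of $\psi$ we define the even polynomial
$\Phi(x):=\sum_{j=2}^{4q}\frac{\alpha_j}{2j-1}\,x^{2j}$. Then $x\Phi'(x)-\Phi(x)=\psi(x^2)$ and
$\Phi''(x)=2\psi'(x^2)\ge0$, so $\Phi$ is convex and nonnegative. For a symmetric matrix $X$ with eigenvalues
$\lambda_1,\dots,\lambda_k$ let
\[
 G_X(t):=t\,\bigl(1+\tr\Phi(X/t)\bigr),\qquad N(X):=\inf_{t>0}G_X(t).
\]
We have $G_X'(t)=1-\sum_i\psi(\lambda_i^2/t^2)$. For $X\ne0$ this increases strictly from $-\infty$ to $1$. Hence the
infimum is attained at a single point $t_X>0$, and
\begin{equation}\label{eq:tX}
 \sum_{i\le k}\psi\bigl(\lambda_i^2/t_X^2\bigr)=1,\qquad N(X)\ge t_X>0 .
\end{equation}
Clearly $N(sX)=\abs s\,N(X)$ for $s\in\R$. By Jensen's inequality, $\tr\Phi(X)$ is the maximum of
$\sum_i\Phi(\ip{Xv_i}{v_i})$ over all orthonormal bases $(v_i)$, and so it is a convex function of $X$. This gives
$G_{X+X'}(t+t')\le G_X(t)+G_{X'}(t')$, and hence the triangle inequality. Thus $N$ is a norm.

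\subsection{The algorithm}
We draw independent standard Gaussian vectors $g_1,\dots,g_5\in\R^k$ and compute $X^jg_l$ for $j\le4q$ and $l\le5$. Each
product of $X$ with a known vector consists of $k$ linear measurements of $X$, so we use $20\,qk$ measurements in total.
Since $\ip{X^{2j}g_l}{g_l}=\abs{X^jg_l}^2$, they determine the function
\[
 \widehat G_X(t):=t\,\Bigl(1+\frac15\sum_{l\le5}\ip{\Phi(X/t)g_l}{g_l}\Bigr),\qquad t>0.
\]
The output is $\widehat N(X):=\inf_{t>0}\widehat G_X(t)\ge0$. It is measurable, as the infimum can be taken over rational
$t$. For data that do not come from a symmetric matrix we return the positive part of the infimum.

\begin{proof}[Proof of Proposition~\ref{prop:example}]
For $X=0$ the output is zero. The quantities $N(X)$, $\widehat N(X)$ and $t_X$ are positively homogeneous in $X$. By
\eqref{eq:tX} it is therefore enough to bound the expected error by $Cq^{-2}$ when $t_X=1$. We drop the index $X$. The
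numbers $w_i:=\psi(\lambda_i^2)$ have sum one, and in particular $\abs{\lambda_i}\le1$. Let $v_1,\dots,v_k$ be
orthonormal eigenvectors of $X$ and $\theta_i:=\frac15\sum_l\ip{g_l}{v_i}^2$. Then
\[
 \widehat G(t)=t\Bigl(1+\sum_i\theta_i\,\Phi(\lambda_i/t)\Bigr),\qquad
 \widehat G'(t)=1-\sum_i\theta_i\,\psi(\lambda_i^2/t^2).
\]
The variables $5\theta_i$ are independent and $\chi^2$-distributed with five degrees of freedom. Hence $\E\theta_i=1$,
$\Var\theta_i=\frac25$ and $\E\theta_i^{-2}=\frac{25}3$.

\smallskip
\emph{Step 1: the range $t\ge1$.} The difference $\Delta:=\widehat G-G$ tends to zero for $t\to\infty$, because
$\Phi(x)=O(x^4)$ at the origin. For $t\ge1$, the numbers $\psi(\lambda_i^2/t^2)$ are at most $\psi(t^{-2})$, and their sum
is at most one. Therefore
\[
 \E\,\Delta'(t)^2=\frac25\sum_i\psi(\lambda_i^2/t^2)^2\le\psi(t^{-2}).
\]
By Lemma~\ref{lem:poly}(ii), the variable $U:=\sup_{t\ge1}\abs{\Delta(t)}$ satisfies
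\[
 \E\,U\le\int_1^\infty\E\abs{\Delta'(t)}\,dt\le C\,q^{-2}.
\]

\smallskip
\emph{Step 2: the range $t\le1$.} Put $Z:=\widehat G'(1)=\sum_i(1-\theta_i)w_i$ and $Y:=\sum_i\theta_iw_i^2$. Then $Y>0$
almost surely, and Lemma~\ref{lem:poly}(iii) gives $\widehat G'(t)\le Z-c_1q^2\,Y\,(1-t)$ for $0<t\le1$. By integration,
\[
 \widehat G(1)-\widehat G(t)\le Z\,(1-t)-\frac{c_1q^2\,Y}2\,(1-t)^2\le\frac{Z^2}{2c_1q^2\,Y}=:U' .
\]
Let $\nu:=\sum_iw_i^2$. As $Z$ is a weighted sum of independent and identically distributed centered variables with finite fourth moment, we have
$\E Z^4\le C\nu^2$. Jensen's inequality for the function $x^{-2}$ and the weights $w_i^2/\nu$ gives
$\E\,Y^{-2}\le\frac{25}3\nu^{-2}$. By the Cauchy--Schwarz inequality we get $\E(Z^2/Y)\le C$, that is, $\E\,U'\le Cq^{-2}$.

\smallskip
\emph{Conclusion.} Recall that $N(X)=G(1)=\min_tG(t)$. We have $\widehat N(X)\le\widehat G(1)\le N(X)+U$. For $t\ge1$
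we have $\widehat G(t)\ge G(t)-U\ge N(X)-U$, and for $t\le1$ we have
$\widehat G(t)\ge\widehat G(1)-U'\ge N(X)-U-U'$. So the error is at most $U+U'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
We give two norms on $\R^d$, with errors at most $C\,d/n^2$ and $n^{-1/2}$, and take the class of the one with the smaller bound.

Let $k:=\lceil\sqrt{2d}\,\rceil\le3\sqrt d$. The symmetric $k\times k$ matrices form a space of dimension at least $d$.
If $n\ge20k$, we apply Proposition~\ref{prop:example} with $q:=\lfloor n/(20k)\rfloor\ge n/(40k)$ and restrict the norm
and the algorithm to a subspace of dimension $d$. The error is at most $Ck^2/n^2\le9C\,d/n^2$. If $n<20k$, then
$d/n^2\ge1/3600$, and the constant output zero is good enough for any norm.

The second norm is the Euclidean one. With independent standard Gaussian vectors $g_i\in\R^d$, the estimator
$\sqrt{\pi/2}\;n^{-1}\sum_{i\le n}\abs{\ip{g_i}x}$ has mean $\abs x$ and variance $(\frac\pi2-1)\abs x^2/n$.
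\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:norms}]
If $n>d/(2\cdot10^6)$, the lower bound holds. Otherwise Proposition~\ref{prop:norm} applies and forces
$3/(4p)\le\eps$, since $\frac25>\frac13$. This means that $n^2/d\ge c/\eps$ or $\sqrt n\ge c/\eps$. For the upper bound,
note that $d$ measurements determine $x$. Moreover, for some $n\le C\min\{\sqrt{d/\eps},\eps^{-2}\}$ one of the two norms
from the preceding proof has an expected error of at most $\eps/3$, and Markov's inequality applies.
\end{proof}

\section{Bounds for finding a maximizer}\label{sec:opt}

By Lemma~\ref{lem:reduction}(b), an algorithm for $\OPT$ leads to an estimate that never exceeds the norm. For such
estimates we prove a lower bound beyond $n^{-1/2}$. Instead of conditioning the Gaussian measure on a small norm, we
now give more weight to vectors of large norm.

\subsection{One-sided algorithms}
The coordinates in the next lemma come from the extremal problem of Lewis~\cite{Le79}, here for the $p$-th Gaussian moment of the norm.
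For $p=1$, this choice underlies the lower bounds for linear problems in \cite{Ku16,Ku17}.

\begin{lemma}\label{lem:lewis}
Let $p\ge1$ and $M>0$, and let $g$ be standard Gaussian in $\R^d$. For every norm on $\R^d$ one can choose the
coordinates such that $\E\norm g^p=M^p$ and the density $H(x):=(\norm x/M)^p$ satisfies
\[
 H_W(a)\ge1-\frac{pn}d
\]
for all subspaces $W$ of codimension $n<d$ and all $a\in W^\perp$.
\end{lemma}

\begin{proof}
The function $T\mapsto(\E\norm{Tg}^p)^{1/p}$ is a norm on $\R^{d\times d}$, so it has a minimum on the closed set
$\{\abs{\det T}=1\}$. We change the coordinates by a suitable multiple of a minimizer. Then $\E\norm g^p=M^p$ and, by
homogeneity, $\E\norm{Tg}^p\ge\abs{\det T}^{p/d}M^p$ for all $T$. The function
\[
 J(t):=M^{-p}\,\E\norm{tP_{W^\perp}g+P_Wg}^p
\]
is convex, with $J(1)=1$ and $J(t)\ge t^{pn/d}$ for $t>0$. For $0<t<1$ this gives
$t^{pn/d}\le(1-t)J(0)+t$. Solving for $J(0)$ and letting $t\uparrow1$, we find $H_W(0)=J(0)\ge1-pn/d$. Finally, $H_W$ is
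even and convex and hence minimal at the origin.
\end{proof}

\begin{proposition}\label{prop:onesided}
Let $n,d\in\N$, and let $p$ be a real number with $24\sqrt n\le p\le\min\{n,d/(10n)\}$. For every norm on $\R^d$, every
one-sided randomized algorithm with $n$ linear measurements has an error of at least $p/(1440\,n)$.
\end{proposition}

\begin{proof}
We choose the coordinates and the density $H$ as in Lemma~\ref{lem:lewis} with $M:=\frac1{12}$, and let $\xi$ have the
density $H$ with respect to $\gamma$. Put
\[
 u:=\frac p{24\,n},\qquad\sigma:=e^u,\qquad\text{so that}\quad u\le\frac1{24}\quad\text{and}\quad pu\ge24 .
\]
The input is $\sigma\xi$. Fix a measurable one-sided deterministic algorithm with output $\varphi(y)$, and let
$B:=\{y\in\R^n\colon\varphi(y)\ge Me^{u/2}\}$.

\smallskip
\emph{Step 1: large outputs are rare for Gaussian inputs.} If the input is a standard Gaussian vector $g$, then $y$ has the density $\phi_1$,
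and $y\in B$ implies $\norm g\ge Me^{u/2}$ because the algorithm is one-sided. Markov's inequality gives
$\int_B\phi_1\le e^{-pu/2}$. With $s:=\sigma^2-1\le3u\le\frac12$ we have
\[
 \int_{\R^n}\frac{\phi_\sigma^2}{\phi_1}=(1-s^2)^{-n/2}\le e^{2ns^2/3}\le e^{6nu^2}=e^{pu/4}.
\]
By the Cauchy--Schwarz inequality, $\int_B\phi_\sigma\le e^{-pu/8}\le e^{-3}\le0.05$.

\smallskip
\emph{Step 2: large outputs are rare for the input $\sigma\xi$.} By Lemmas~\ref{lem:density} and~\ref{lem:lewis}, the
density of $y$ for this input is at least $(1-pn/d)\,\phi_\sigma\ge0.9\,\phi_\sigma$. Hence $y\notin B$ with probability
at least $0.9\cdot0.95\ge0.85$.

\smallskip
\emph{Step 3: the norm of the input.} By the definition of $H$ and by \eqref{eq:moments},
\[
 \P\bigl(\norm\xi<Me^{-u/4}\bigr)\le e^{-pu/4}\le e^{-6},\qquad
 \P\bigl(\norm\xi>6M\bigr)\le\frac{\E\norm g^{2p}}{6^pM^{2p}}\le2^{-p}\le2^{-24}.
\]
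As $6\sigma M\le1$, we have $Me^{3u/4}\le\norm{\sigma\xi}\le1$ with probability at least $0.99$.

\smallskip
\emph{Conclusion.} With probability at least $0.8$, the input lies in the unit ball and the error is at least
$M(e^{3u/4}-e^{u/2})\ge u/48$. So the integral of the error with respect to the distribution of $\sigma\xi$, restricted
to the unit ball, is at least $u/60=p/(1440\,n)$. This measure does not depend on the algorithm, and the bound carries
over to randomized algorithms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(a)]
Let $e$ be the error of a randomized algorithm for $\OPT$ on $F$ with $n$ linear measurements, and put $n':=2n+2$.

If $n'\ge576$ and $d\ge240\,(n')^{3/2}$, then $p:=\min\{n',d/(10n')\}$ satisfies $p\ge24\sqrt{n'}$. For
$0<\lambda<b_{d-1}(F)$, Lemma~\ref{lem:reduction}(b) and Proposition~\ref{prop:onesided} yield
\[
 \frac{2e}\lambda\ge\frac1{1440}\,\min\Bigl\{1,\frac d{10\,(n')^2}\Bigr\},
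\]
and the claim follows from $n'\le3n$.

In the remaining case we have $\min\{d/n^2,1\}\le Cn^{-1/2}$, and therefore
\[
 \min\{d/n^2,1\}\le C\min\{d/n^2,n^{-1/2}\}.
\]
Evaluating $f$ at the returned point gives an algorithm for $S$ with $n+1$ measurements and error $e$. Since
$d\ge4(n+1)$, the claim now follows from Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Quadratic forms on the sphere}
We use the following result of Kuczy\'nski and Wo\'zniakowski \cite[Theorem~3.2]{KW92}. Let $k\ge8$ and $q\ge4$, let $Q$
be a symmetric positive definite $k\times k$ matrix, and let $v$ be uniformly distributed on the unit sphere. If
$\hat v$ maximizes $\ip{Qx}x$ over the unit vectors $x\in\spn\{v,Qv,\dots,Q^{q-1}v\}$, then
\begin{equation}\label{eq:lanczos}
 \E\bigl(\lambda_{\max}(Q)-\ip{Q\hat v}{\hat v}\bigr)\le C\,\lambda_{\max}(Q)\,\frac{\log^2k}{q^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(b)]
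Let $k:=\max\{8,\lceil\sqrt{2d}\,\rceil\}\le8\sqrt d$, and let $D$ be the unit sphere of $\R^k$. For a symmetric matrix
$X$ put $f_X(x):=\ip{Xx}x$. Then $S(f_X)=\lambda_{\max}(X)$, and $\norm{f_X}_\infty$ is the spectral norm of $X$. Let
$F$ be the unit ball of any $d$-dimensional space of such functions, so that $b_{d-1}(F)=1$.

Every algorithm has an error of at most $2$ on $F$. This settles the case $n<8k$, where $d/n^2\ge2^{-12}$. For $n\ge8k$
let $q:=\lfloor n/(2k)\rfloor\ge4$. By polarization, a product of $X$ with a known vector can be obtained from $2k$
function values. So $n$ function values suffice to compute $Qv,\dots,Q^qv$ for the positive definite matrix $Q:=X+2I$.
These vectors determine the quadratic form of $Q$ on $\spn\{v,\dots,Q^{q-1}v\}$, and we return a maximizer $\hat v$,
selected by a fixed measurable rule. We have $S(f_X)-f_X(\hat v)=\lambda_{\max}(Q)-\ip{Q\hat v}{\hat v}$ and
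$\lambda_{\max}(Q)\le3$. Since $q\ge n/(4k)$ and $k\le n$, the bound \eqref{eq:lanczos} shows that the error is at most
$C\,d\log^2(n+1)/n^2$.
\end{proof}

\section{Open problems}\label{sec:open}

\begin{problem}
Which part of Theorem~\ref{thm:opt} has the correct logarithmic factor? The algorithm of Section~\ref{sec:example} is not
one-sided and does not produce a maximizer, so it does not remove the logarithm from part~(b).
\end{problem}

\begin{problem}
Determine the optimal factor in Theorem~\ref{thm:lower} for $n<d<4n$, in particular when $d-n$ is much smaller than $n$.
\end{problem}

\begin{problem}
For $0<s<1$, is there a single class with $b_{d-1}(F)\ge d^{-s}$ for all $d$ and
$e_n^{\ran}(S,F)\le n^{-(1+3s)/2+o(1)}$? This would match Remark~(3) in the introduction. Theorem~\ref{thm:example} does
not decide it, because its classes depend on $n$.
\end{problem}

\end{document}
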